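# When Does Dirichlet Energy Bound Adversarial Risk? A Width–Radius Law for Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Dirichlet energy* of a neural network is a common measure of its *adversarial robustness*, and the *co-correlation* between layers is defined through it. Its justification is a linear approximation. We ask whether the energy also controls the error of this approximation, with no restriction on the weights. For two-layer networks of width $m$ it does, in every dimension. For bias-free ReLU networks with standard Gaussian inputs and attack radius $r$, the worst-case relative error has order $\sqrt{m\min\{r,1\}}$. The upper bound has no logarithmic loss, and the lower bound matches it up to a logarithmic factor. With energies measured under Gaussian noise, the upper bound extends to biases and arbitrary noisy data, and a bound of order $\sqrt m$ holds for every Lipschitz activation. With one more layer, eight neurons rule out any such bound. As a consequence, small co-correlation certifies robustness only below a threshold of about $m^{-1/2}$.

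## 1 Introduction

Adversarial risk is hard to analyse because it contains a supremum over perturbations. Theoretical studies therefore often replace it by the size of the input gradient [9, 15]. Wang, Min and Ruan [16, Theorem 4.1] express this replacement as

$$R^{rob}(f,r)\lesssim R(f)+r\,\mathfrak S(L(f)),\tag{1}$$

where $\mathfrak S$ is the Dirichlet energy and $\lesssim$ hides a linearization on a ball of radius $r$. They then factor $\mathfrak S(f)$ into the energies of the layers and a co-correlation $\varrho$, and read small $\varrho$ as robustness.

For a fixed network, the linearization becomes accurate as $r\to0$. However, (1) is used to compare different networks at a fixed radius, and this requires an estimate that is uniform in the weights. It is not evident that one exists. The energy averages over typical inputs, whereas an attacker can reach a set of very small probability. Moreover, neurons with enormous weights can almost cancel, so the energy does not bound the weights.

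We show that for two-layer networks the number of neurons alone limits how much vulnerability the energy can miss. Our contributions are the following.

1. We prove a dimension-free Sobolev inequality for two-layer networks. It bounds the effect of every attack by $5r\sqrt m$ times a local Dirichlet energy. The order $\sqrt m$ is optimal, and there is no analogue for three layers.
2. For ReLU networks we determine the linearization error behind (1), up to a logarithmic factor, at every width and radius. On Gaussian inputs it is uniformly negligible if and only if $mr\to0$.
3. We locate the threshold $\varrho\approx m^{-1/2}$ at which co-correlation begins to certify robustness.

## 2 Related Works

### 2.1 First-Order Approximation of Adversarial Risk

Simon-Gabriel et al. [15] and Dohmatob and Bietti [9] relate gradient norms to adversarial vulnerability as the radius vanishes. Bai et al. [2] do so for distributional attacks. At a positive radius, Finlay and Oberman [10] obtain certificates from the gradient together with additional regularity constants. The closest result is that of Gao, Chen and Kleywegt [11, Theorem 1]. They bound the remainder for piecewise smooth losses using a curvature bound, a bound on the jumps of the gradient, and the distance to the kinks. Approximate linearity is also known for random weights [3].

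These results require information about the network that its energy does not supply. Our remainder involves only the width, the radius and the energy. It thus limits the *gradient masking* [1] that any choice of weights can produce. In contrast to randomized smoothing [7], we certify the original network.

### 2.2 Width and Robustness

Laws of robustness bound the Lipschitz constant of an interpolating network from below [4, 5], recently for arbitrary two-layer weights [14]. Dohmatob [8] proves such bounds for the energy in kernel regimes. Our question involves no training set and concerns upper bounds on adversarial risk.

Several tools below are classical. A rank bound on the nuclear norm is used for quadratic networks in [4]. Evaluating a function through a reflection operator is the parity formula for the Wigner function [13]. Comparing affine approximations across dyadic scales is Campanato's argument [6]. The three-layer example implements the usual narrow-bump obstruction to Sobolev embedding.

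## 3 Preliminary

### 3.1 General Setting

Let $(x,y)\sim P$ on $\mathbb R^d\times\{0,1\}$, with $\mathbb E\|x\|<\infty$. The loss $L(u,y)=\log(1+e^{-(2y-1)u})$ is convex and 1-Lipschitz in $u$, and $L''\le1/4$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Throughout, $z\sim N(0,I_d)$ is independent of the data and has density $\gamma$. The letters $c,C$ denote positive absolute constants.

### 3.2 Neural Networks and Adversarial Risk

A two-layer network of width $m$ is

$$f(x)=a^T\sigma(Wx+b),\qquad a,b\in\mathbb R^m,\quad W\in\mathbb R^{m\times d}.$$

It is *bias-free* if $b=0$, which is the model of [16]. The natural risk, the adversarial risk and their gap are

$$R(f)=\mathbb E\,L(f(x),y),\qquad R^{rob}(f,r)=\mathbb E\sup_{\|\varepsilon\|\le r}L(f(x+\varepsilon),y),\qquad G(f,r)=R^{rob}(f,r)-R(f).$$

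### 3.3 Dirichlet Energy

**Definition 3.1 (Energy and Linearization Error).** For inputs with a density, let

$$\mathfrak S(f)=\big(\mathbb E\|\nabla f(x)\|^2\big)^{1/2},\qquad \mathcal E(f,r)=\mathbb E\sup_{\|\varepsilon\|\le r}\big|f(x+\varepsilon)-f(x)-\nabla f(x)\cdot\varepsilon\big|.$$

For a mapping, $\|\nabla f\|$ is replaced by the operator norm of the Jacobian. For the loss, $\mathfrak S(L(f))^2=\mathbb E\|\nabla_xL(f(x),y)\|^2$.

Replacing $f$ by its tangent at $x$ changes the adversarial risk by at most $\mathcal E(f,r)$. For the tangent, the largest increase of the loss is at most $r\|\nabla f(x)\|$. It also lies between $r\|\nabla_xL\|$ and $r\|\nabla_xL\|+r^2\|\nabla f(x)\|^2/8$. Hence

$$G(f,r)\le r\mathfrak S(f)+\mathcal E(f,r),\qquad \big|G(f,r)-r\,\mathbb E\|\nabla_xL\|\big|\le\tfrac18r^2\mathfrak S(f)^2+\mathcal E(f,r).\tag{2}$$

Our question is therefore how large $\mathcal E(f,r)$ can be relative to $r\mathfrak S(f)$.

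## 4 Certify Adversarial Risk by Dirichlet Energy

We begin with a statement that holds at every input.

**Theorem 4.1 (Sobolev Inequality for Two-Layer Networks).** *Let $f(x)=\sum_{j=1}^mg_j(w_j\cdot x)$, where the $g_j$ are arbitrary Lipschitz functions. For every $x\in\mathbb R^d$ and $r>0$,*

$$\sup_{\|\varepsilon\|\le r}|f(x+\varepsilon)-f(x)|\le5r\sqrt m\,\big(\mathbb E_z\|\nabla f(x+rz)\|^2\big)^{1/2}.\tag{3}$$

*Consequently, for every data distribution,*

$$G(f,r)\le5r\sqrt m\,\big(\mathbb E_{x,z}\|\nabla f(x+rz)\|^2\big)^{1/2}.$$

*The order $\sqrt m$ in (3) is optimal.*

The Lipschitz constants do not enter the bound. The reason is that each even Hermite component of $f$ is a matrix of rank at most $m$. Its value at the centre is a multiple of the trace, and its energy is a multiple of the Frobenius norm. A second hidden layer destroys this structure.

**Proposition 4.2 (Failure for Three Layers).** *Let $x\sim N(0,I_d)$ with $d\ge4$. Fix $r>0$ and any conditional law of the label. There are bias-free ReLU networks $f_\delta$, with hidden layers of widths 7 and 1, such that as $\delta\to0$,*

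$$\mathfrak S(f_\delta)\to0,\qquad R(f_\delta)\to\log2,\qquad R^{rob}(f_\delta,r)\to\infty.$$

The gradient of a bias-free ReLU network is constant along rays, so adding Gaussian noise leaves these energies unchanged. Both results are proved in Appendix A.

## 5 On the Error of Linearization

### 5.1 Upper Bound for ReLU Networks

**Assumption 5.1.** The input has the law of $\bar x+\nu z$, where $\nu>0$ and $\bar x$ is an arbitrary random vector independent of $z$.

Under this assumption we set

$$\mathfrak S_*(f)=\sup_{\kappa\ge\nu/\sqrt2}\big(\mathbb E\|\nabla f(\bar x+\kappa z)\|^2\big)^{1/2},\qquad N=m\min\{r/\nu,1\}.$$

If $\bar x=0$ and $f$ is a bias-free ReLU network, then $\mathfrak S_*(f)=\mathfrak S(f)$.

**Theorem 5.2 (Width–Radius Law).** *Under Assumption 5.1, every two-layer ReLU network of width $m$, with arbitrary weights and biases, satisfies*

$$\mathcal E(f,r)\le C\sqrt N\;r\,\mathfrak S_*(f)\qquad\text{for all }r>0.$$

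*In particular, (1) holds in the rigorous form*

$$R^{rob}(f,r)\le R(f)+r\,\mathfrak S(L(f))+\tfrac18r^2\mathfrak S(f)^2+C\sqrt N\,r\,\mathfrak S_*(f).$$

The quantity $N$ bounds the expected number of neurons that an attack can switch. We cannot simply apply Theorem 4.1 to those neurons, because their energy may be cancelled by the others. The proof in Appendix B instead encodes all neurons in one operator of rank at most $m$, which preserves every cancellation.

### 5.2 Lower Bound for ReLU Networks

**Theorem 5.3 (Sharpness).** *Let $x\sim N(0,I_d)$, $m\ge3$, $r>0$, $N=m\min\{r,1\}$ and $d\ge\max\{2,\log_2N\}$. Over nonzero bias-free ReLU networks of width $m$,*

$$\frac{c\sqrt N}{\log^{3/2}(2+N)}\le\sup_f\frac{\mathcal E(f,r)}{r\,\mathfrak S(f)}\le C\sqrt N.\tag{4}$$

*If $N$ exceeds an absolute constant, one such network satisfies, for every conditional law of the label,*

$$G(f,r)\ge\frac{c\sqrt N}{\log^{3/2}N}\;r\,\mathfrak S(f).\tag{5}$$

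The construction in Appendix C sums many sawtooth functions. They are orthogonal on average, but they add up coherently on a lattice that the attacker can reach. In the setting of Theorem 5.3, two exact criteria follow.

**Property 1.** The estimate $\mathcal E(f,r)=o(r\mathfrak S(f))$ holds uniformly in the weights if and only if $mr\to0$.

**Property 2.** The estimate $G(f,r)=O(r\mathfrak S(f))$ holds uniformly in the weights if and only if $m\min\{r,1\}$ stays bounded.

### 5.3 Consequence for Co-Correlation

For a bias-free network, let $\Pi=\|a\|\,\mathfrak S(\sigma\circ W)$ be the product of the energies of its two layers. The co-correlation of [16, Definition 4.2] is then $\varrho=\mathfrak S(f)/\Pi$. The linearized theory predicts $G\lesssim\varrho\,r\Pi$.

**Corollary 5.4 (Threshold for Co-correlation).** *Let $x\sim N(0,I_d)$. Every nonzero bias-free ReLU network of width $m$ satisfies*

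$$G(f,r)\le\min\{\sqrt2,\;5\sqrt m\,\varrho\}\;r\Pi.$$

*Conversely, let $r\ge1$, let $m$ be sufficiently large, and let $d\ge\log_2m$. There is such a network, with $a\in\{\pm1/\sqrt m\}^m$, for which*

$$\varrho\le\frac{C\log^{3/2}m}{\sqrt m}\qquad\text{and}\qquad G(f,r)\ge\frac{c\,r\Pi}{\log^2m}.$$

In the worst case, lowering $\varrho$ from 1 to nearly $m^{-1/2}$ therefore improves the guarantee by at most a factor of order $\log^2m$. Below $m^{-1/2}$ the guarantee improves linearly. The proof is in Appendix D.

## 6 Conclusion and Limitation

Dirichlet energy does certify the adversarial risk of two-layer networks with arbitrary weights. For ReLU networks, the price is the square root of the number of neurons within reach of an attack. Comparisons of energy or co-correlation across widths should account for this factor before they are read as comparisons of robustness.

**Limitation.** The bounds in (4) differ by a factor $\log^{3/2}(2+N)$. With biases or non-centred data, Theorem 5.2 uses $\mathfrak S_*$, and we have not shown that $\mathfrak S$ suffices. The extremal networks are constructed, and we do not claim that gradient descent finds them.

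## References

[1] A. Athalye, N. Carlini, and D. Wagner. Obfuscated gradients give a false sense of security. *ICML*, 2018.

[2] X. Bai, G. He, Y. Jiang, and J. Obłój. Wasserstein distributional robustness of neural networks. *NeurIPS*, 2023.

[3] S. Bubeck, Y. Cherapanamjeri, G. Gidel, and R. Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. *NeurIPS*, 2021.

[4] S. Bubeck, Y. Li, and D. Nagaraj. A law of robustness for two-layers neural networks. *COLT*, 2021.

[5] S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.

[6] S. Campanato. Proprietà di una famiglia di spazi funzionali. *Ann. Scuola Norm. Sup. Pisa*, 18, 1964.

[7] J. Cohen, E. Rosenfeld, and Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

[8] E. Dohmatob. Fundamental tradeoffs between memorization and robustness in random features and neural tangent regimes. arXiv:2106.02630, 2021.

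[9] E. Dohmatob and A. Bietti. On the (non-)robustness of two-layer neural networks in different learning regimes. arXiv:2203.11864, 2022.

[10] C. Finlay and A. Oberman. Scaleable input gradient regularization for adversarial robustness. arXiv:1905.11468, 2019.

[11] R. Gao, X. Chen, and A. Kleywegt. Wasserstein distributionally robust optimization and variation regularization. arXiv:1712.06050.

[12] R. O'Donnell. *Analysis of Boolean Functions*, Chapter 11. Cambridge University Press, 2014.

[13] A. Royer. Wigner function as the expectation value of a parity operator. *Physical Review A*, 15, 1977.

[14] Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.

[15] C.-J. Simon-Gabriel, Y. Ollivier, L. Bottou, B. Schölkopf, and D. Lopez-Paz. First-order adversarial vulnerability of neural networks and input dimension. *ICML*, 2019.

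[16] Z. Wang, G. Min, and W. Ruan. The implicit bias of gradient descent toward collaboration between layers: A dynamic analysis of multilayer perceptions. *NeurIPS*, 2024.

## A The Proofs for Section 4

We use standard facts about the orthonormal Hermite polynomials $H_n$ [12]. For unit vectors $v,v'$,

$$\mathbb E\,H_n(v\cdot z)H_{n'}(v'\cdot z)=\mathbf 1_{n=n'}(v\cdot v')^n.$$

Put $\alpha_k=H_{2k}(0)^2=\binom{2k}k4^{-k}$. Then $\alpha_k^2\le1/(2k+1)$. Integrating $\sum_k\alpha_kt^k=(1-t)^{-1/2}$ gives $\sum_{k\ge1}\alpha_k/(2k)=\log2<1$.

**Lemma A.1 (Value at the Centre).** *For $f$ as in Theorem 4.1,*

$$|f(0)-\mathbb Ef(z)|^2\le m\,\mathbb E\|\nabla f(z)\|^2.$$

*Proof.* We may take $\|w_j\|=1$. Expand $g_j=\sum_nc_{j,n}H_n$. The series and its derivative converge in Gaussian $L^2$, so the series converges locally uniformly on $\mathbb R$. With $T_n=\sum_jc_{j,n}w_j^{\otimes n}$,

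$$\mathbb E\|\nabla f(z)\|^2=\sum_nn\|T_n\|_F^2,\qquad f(0)-\mathbb Ef(z)=\sum_{k\ge1}H_{2k}(0)\sum_jc_{j,2k}.$$

View $T_{2k}$ as the symmetric matrix $\sum_jc_{j,2k}\,w_j^{\otimes k}(w_j^{\otimes k})^T$. Its rank is at most $m$ and its trace is $\sum_jc_{j,2k}$. Hence $|\sum_jc_{j,2k}|\le\sqrt m\|T_{2k}\|_F$. By Cauchy–Schwarz,

$$|f(0)-\mathbb Ef(z)|^2\le m\Big(\sum_{k\ge1}\frac{\alpha_k}{2k}\Big)\sum_{k\ge1}2k\|T_{2k}\|_F^2.\qquad\square$$

**Proof of Theorem 4.1.** The class of functions is invariant under affine changes of the input, so take $x=0$ and $r=1$. Let $S^2=\mathbb E\|\nabla f(z)\|^2$. Write $\varepsilon=te$, with $\|e\|=1$ and $0\le t\le1$.

Put $B=I-(1-2^{-1/2})ee^T$, and let $\mu$ be the law of $\varepsilon+Bz$. At a point whose coordinate along $e$ is $u$,

$$\frac{d\mu}{d\gamma}=\sqrt2\,\exp\big(-(u-t)^2+u^2/2\big)\le\sqrt2\exp(t^2)<4.$$

Since $\|B\|\le1$, Lemma A.1 applied to $f(\varepsilon+B\,\cdot)$ gives $|f(\varepsilon)-\mathbb E_\mu f|\le2\sqrt mS$. The Gaussian Poincaré inequality gives

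$$|\mathbb E_\mu f-\mathbb E_\gamma f|\le2(\mathrm{Var}_\gamma f)^{1/2}\le2S.$$

Adding $|\mathbb E_\gamma f-f(0)|\le\sqrt mS$ proves (3). The risk bound follows from the Lipschitz property of $L$ and Jensen's inequality.

For optimality, take $m=k+1$ and

$$f=\sum_{j=1}^k\cos(x_0+x_j)-ke^{-1/2}\cos x_0.$$

Under the standard Gaussian law and given $x_0$, the derivative $\partial_0f$ is a sum of $k$ independent centred variables of variance at most 1. The other derivatives are bounded by 1, so $S^2\le2k$. On the other hand, $f(0)-f(e_0)=k(1-e^{-1/2})(1-\cos1)>k/6$. $\square$

**Proof of Proposition 4.2.** For $0<\delta\le1$, let

$$f_\delta(x)=\pm\delta^{-5/4}\sigma\big(\delta\sigma(x_0)-|x_1|-|x_2|-|x_3|\big).$$

Given $x_0$, it is nonzero with probability at most $(\delta|x_0|)^3$. Where it is nonzero, $\|\nabla f_\delta\|\le2\delta^{-5/4}$ and $|f_\delta|\le\delta^{-1/4}|x_0|$. Thus $\mathfrak S(f_\delta)^2=O(\delta^{1/2})$ and $\mathbb E|f_\delta|\to0$, which gives the first two limits.

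On the event $\{x_0\ge1,\ \|(x_1,x_2,x_3)\|\le r\}$, an attack can erase $x_1,x_2,x_3$ and reach $|f_\delta|\ge\delta^{-1/4}$. Some label has positive probability on this event. Choosing the sign of $f_\delta$ against that label gives $R^{rob}\to\infty$. $\square$

## B The Proof of Theorem 5.2

Rescale so that $\nu=1$. If $r\ge1$, Theorem 4.1 gives $\mathcal E\le(5\sqrt m+1)r\mathfrak S_*$. We therefore assume $r\le1$.

For the two lemmas below, condition on $\bar x$ and absorb it into the biases, so that $x\sim N(0,I_d)$. Up to an additive constant,

$$f=\sum_{j\le m}c_j\sigma(u_j),\qquad u_j(x)=v_j\cdot x+b_j,\qquad\|v_j\|=1.$$

For any function $F$, write $F_s(x)=\mathbb E_zF(x+sz)$. Let $p_s$ be the density of $N(0,s^2)$. Then

$$\nabla^nf_s(x)=\sum_jc_j\,p_s^{(n-2)}(u_j(x))\,v_j^{\otimes n}\quad(n\ge2),\qquad\partial_sf_s=s\operatorname{tr}\nabla^2f_s.\tag{6}$$

For bounded $F$, possibly tensor-valued, Parseval's identity in the Hermite basis reads

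$$\mathbb E\|F(\omega z)\|_F^2=\sum_{n\ge0}\frac{\omega^{2n}}{n!}\|\nabla^nF_\omega(0)\|_F^2.\tag{7}$$

For $0<s\le r$, set $\beta=(3r^2-2s^2)^{1/2}\ge r$ and define

$$\Psi_j(x,z)=\exp\Big(-\frac{u_j(x+\beta z)^2}{4s^2}\Big)\,v_j\otimes v_j,\qquad Q(s)^2=\sum_{i,j}c_ic_j\langle\Psi_i,\Psi_j\rangle^2.$$

The inner product is that of $L^2(\gamma\otimes\gamma;\mathbb R^d\otimes\mathbb R^d)$. Finally, let

$$h_s(x)=\sup_{\|\varepsilon\|\le r}\|\nabla^2f_s(x+\varepsilon)\|_*.$$

**Lemma B.1 (Maximal Inequality for the Hessian).** $\mathbb E\,h_s(x)\le2\sqrt m\,r\,s^{-2}Q(s)$.

*Proof.* The self-adjoint operator $\sum_jc_j\Psi_j\otimes\Psi_j$ has rank at most $m$ and Hilbert–Schmidt norm $Q(s)$. Hence

$$\sum_jc_j\Psi_j\otimes\Psi_j=\sum_i\lambda_i\Phi_i\otimes\Phi_i,\qquad\sum_i|\lambda_i|\le\sqrt m\,Q(s),\tag{8}$$

where the $\Phi_i$ are orthonormal linear combinations of the $\Psi_j$. All these functions are continuous, so the identity holds pointwise.

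Fix $x$, a perturbation $\|\varepsilon\|\le r$, and a matrix $B$ with $\|B\|\le1$. Put $\xi=\varepsilon/\beta$, so that $\|\xi\|\le1$. Reflection about $\xi$ defines a contraction of $L^2(\gamma;\mathbb R^d\otimes\mathbb R^d)$:

$$(UF)(z)=\sqrt{\gamma(2\xi-z)/\gamma(z)}\;(B\otimes I)F(2\xi-z).$$

To compute its quadratic form, substitute $z=\xi+\zeta$ and use

$$\sqrt{\gamma(\xi+\zeta)\gamma(\xi-\zeta)}=e^{-\|\xi\|^2/2}\gamma(\zeta),$$

$$u_j(x+\varepsilon+\beta\zeta)^2+u_j(x+\varepsilon-\beta\zeta)^2=2u_j(x+\varepsilon)^2+2\beta^2(v_j\cdot\zeta)^2.$$

Integrating in $\zeta$ gives

$$\langle\Psi_j(x,\cdot),U\Psi_j(x,\cdot)\rangle=e^{-\|\xi\|^2/2}\frac{\sqrt{2\pi}\,s^2}{\sqrt{s^2+\beta^2}}\;p_s(u_j(x+\varepsilon))\;v_j^TBv_j.$$

Multiply by $c_j$ and sum. By (6), (8) and $s^2+\beta^2\le3r^2$,

$$\big|\operatorname{tr}\big(B\nabla^2f_s(x+\varepsilon)\big)\big|\le\sqrt{\frac{3e}{2\pi}}\;\frac r{s^2}\sum_i|\lambda_i|\,\|\Phi_i(x,\cdot)\|_{L^2(\gamma)}^2.$$

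The right side depends on neither $B$ nor $\varepsilon$. Take the supremum over both, integrate in $x$, and apply (8). $\square$

**Lemma B.2 (Comparison with the Energy).** *Let $\chi^2=(1+3r^2)/2$ and*

$$D^2=\int_0^{\pi/2}\mathbb E\|\nabla f(\chi z/\cos\theta)\|^2\,d\theta.$$

*Then $\int_0^rs^{-2}Q(s)^2\,ds\le CD^2$ and $Q(r)^2\le CrD^2$.*

*Proof.* The quantity $Q(s)$ is the $L^2$ norm of the kernel in (8). This kernel depends on two independent copies $X,X'$ of $x+\beta z$. The vectors $Y=(X+X')/2$ and $Y'=(X-X')/2$ are independent $N(0,\omega^2I)$, where $\omega^2=(1+\beta^2)/2$. Therefore

$$Q(s)^2=4\pi^2s^4\,\mathbb E\Big\|\sum_jc_j\,p_s(u_j(Y))\,p_s(v_j\cdot Y')\,v_j^{\otimes4}\Big\|_F^2.$$

Our choice of $\beta$ makes $\omega^2+s^2=\chi^2$ independent of $s$. Apply (7) in $Y$ and in $Y'$. Odd derivatives of $p_\chi$ vanish at zero, so

$$Q(s)^2=4\pi^2s^4\sum_{n\ge0}\ \sum_{k+2i=n}\frac{\omega^{2n}}{k!\,(2i)!}\|V_{k,i}\|_F^2,\qquad V_{k,i}=p_\chi^{(2i)}(0)\sum_jc_j\,p_\chi^{(k)}(b_j)\,v_j^{\otimes(n+4)}.\tag{9}$$

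We next express $V_{k,i}$ through derivatives of the smoothed network. The heat equation gives

$$\partial_\lambda^l\,p^{(k)}_{\sqrt\lambda}(b)=2^{-l}p^{(k+2l)}_{\sqrt\lambda}(b)=O(\lambda^{-l-1/2})\qquad(\lambda\to\infty).$$

Repeated integration by parts thus has no boundary terms at infinity. Together with (6), it yields

$$\sum_jc_j\,p_\chi^{(k)}(b_j)\,v_j^{\otimes(n+4)}=(-1)^{i+1}\int_{\chi^2}^\infty\frac{(\lambda-\chi^2)^i}{2^{i+1}\,i!}\,\nabla^{n+4}f_{\sqrt\lambda}(0)\,d\lambda.\tag{10}$$

For $\kappa=\chi/\cos\theta$, define

$$e_n(\theta)=\frac{\kappa^{2(n+3)}}{(n+3)!}\|\nabla^{n+4}f_\kappa(0)\|_F^2,\qquad E_n=\int_0^{\pi/2}e_n(\theta)\,d\theta.$$

The numbers $E_n$ do not depend on $s$. Applying (7) to $\nabla f$ gives $\sum_nE_n\le D^2$.

Substitute $\lambda=\chi^2/\cos^2\theta$ in (10), and use $|p_\chi^{(2i)}(0)|=(2i)!/(2^i\,i!\sqrt{2\pi}\,\chi^{2i+1})$. We obtain

$$\|V_{k,i}\|_F\le\frac{\alpha_i\sqrt{(n+3)!}}{\sqrt{2\pi}\,\chi^{n+2}}\,I_{n,2i+1},\qquad I_{n,l}=\int_0^{\pi/2}\sin^l\theta\,\cos^{n+1-l}\theta\,\sqrt{e_n(\theta)}\,d\theta.$$

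Insert this into (9), use $\alpha_i^2\le1/(2i+1)$, and add the nonnegative terms with even $l$:

$$Q(s)^2\le\frac{2\pi s^4}{\chi^4}\sum_n\Big(\frac\omega\chi\Big)^{2n}(n+2)(n+3)\sum_{l=0}^{n+1}\binom{n+1}lI_{n,l}^2.$$

By the binomial theorem, the inner sum equals

$$\iint\cos^{n+1}(\theta-\theta')\sqrt{e_n(\theta)e_n(\theta')}\,d\theta\,d\theta'\le\sqrt{\frac{2\pi}{n+1}}\;E_n.$$

Here we used $\sqrt{AB}\le(A+B)/2$, and $0\le\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$. Since $1/2\le\chi^2\le2$, we have $(\omega/\chi)^2\le e^{-s^2/2}$. As $s\le1$, it follows that

$$Q(s)^2\le Cs^4\sum_n(n+1)^{3/2}e^{-(n+1)s^2/2}E_n.$$

The first claim follows from $\int_0^\infty s^2e^{-(n+1)s^2/2}ds=\sqrt{\pi/2}\,(n+1)^{-3/2}$. The second follows because $t^{3/2}e^{-t/2}$ is bounded on $t\ge0$. $\square$

**Proof of Theorem 5.2.** Let $\ell_{x,r}$ be the affine tangent of $f_r$ at $x$, and let

$$\eta_r(x)=\sup_{\|\varepsilon\|\le r}|(f-\ell_{x,r})(x+\varepsilon)|.$$

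By (6) and Taylor's theorem, $\eta_r\le\int_0^rs\,h_s\,ds+r^2h_r/2$. The two lemmas and Cauchy–Schwarz give

$$\mathbb E[\eta_r\mid\bar x]\le2\sqrt m\,r\int_0^r\frac{Q(s)}s\,ds+\sqrt m\,r\,Q(r)\le C\sqrt m\,r^{3/2}D.$$

Now average over $\bar x$. Since $\chi/\cos\theta\ge1/\sqrt2$, we have $\mathbb ED^2\le\frac\pi2\mathfrak S_*^2$. Hence

$$\mathbb E\,\eta_r\le C\sqrt m\,r^{3/2}\mathfrak S_*\qquad\text{for every }r\le1.\tag{11}$$

It remains to replace the slope $\nabla f_r(x)$ by $\nabla f(x)$. On the ball of radius $r/2$ about $x$, the functions $\ell_{x,r}$ and $\ell_{x,r/2}$ differ by at most $\eta_r+\eta_{r/2}$. Therefore

$$\|\nabla f_r(x)-\nabla f_{r/2}(x)\|\le\frac2r\big(\eta_r(x)+\eta_{r/2}(x)\big).$$

Away from the finitely many hyperplanes $u_j=0$, we have $\nabla f_s(x)\to\nabla f(x)$ as $s\to0$. Summing over the radii $2^{-i}r$ and using (11) gives

$$\mathbb E\|\nabla f_r-\nabla f\|\le C\sqrt{mr}\,\mathfrak S_*.$$

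Finally,

$$\mathcal E(f,r)\le2\,\mathbb E\eta_r+r\,\mathbb E\|\nabla f_r-\nabla f\|\le C\sqrt{mr}\;r\,\mathfrak S_*.$$

The risk bound follows from (2) and $\mathbb E\|\nabla_xL\|\le\mathfrak S(L(f))$. $\square$

## C The Proof of Theorem 5.3

The upper bound in (4) is Theorem 5.2. For the lower bounds, put $\bar r=\min\{r,1\}$ and $\Lambda(t)=\max\{1-|t|,0\}$.

If $g$ is continuous, piecewise linear and compactly supported, with kinks $t_l$ and slope jumps $c_l$, then $g(t)=\sum_lc_l\sigma(t-t_l)=\sum_lc_l\sigma(t_l-t)$. Consequently, for $x_0\ne0$,

$$|x_0|\,g(u/x_0)=\sum_lc_l\,\sigma(u-t_lx_0).\tag{12}$$

When $u$ is linear in $x$, this is a bias-free network with one neuron per kink.

**The construction for (5).** Let $n$ be the largest integer with $51n2^{n-1}\le N$, and put $k=2^{n-1}$. Then $n+1\le\log_2N$ and $N\le204nk$. We take $N$ large enough that $k\ge300$. The network uses the coordinates $x_0\in\mathbb R$ and $x'\in\mathbb R^n$. Set

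$$\mathcal V=\{v\in\{\pm1\}^n:v_1=1\},\qquad\lambda=4\sqrt n/\bar r,\qquad M=6\lambda\sqrt n=24n/\bar r,$$

$$g_\phi(t)=\sum_{l\in\mathbb Z:\ |\phi+l|\le M}(-1)^l\Lambda(t-\phi-l).$$

We have $g_{\phi+1}=-g_\phi$, $|g_\phi|\le1$ and $|g_\phi'|\le2$. The support lies in $[-M-1,M+1]$, and there are at most $2M+3$ kinks. For $\theta\in(\mathbb R/2\mathbb Z)^n$, define

$$f=\sum_{v\in\mathcal V}f^v,\qquad f^v(x)=|x_0|\;g_{v\cdot\theta}(\lambda\,v\cdot x'/x_0).$$

By (12), the width is at most $k(2M+3)\le51nk/\bar r\le m$. Moreover,

$$|f^v|\le|x_0|,\qquad\|\nabla f^v\|\le2\lambda\sqrt n+1+2(M+1)\le3M.$$

**The energy is small.** Choose $\theta$ uniformly. If $v\ne v'$, pick $i$ with $v_i\ne v_i'$. Translating $\theta$ by $(e_1+v_ie_i)/2$ negates $f^v$ and leaves $f^{v'}$ unchanged. All cross terms therefore have mean zero, so

$$\mathbb E_\theta\,\mathfrak S(f)^2\le9M^2k,\qquad\mathbb E_\theta\mathbb E_xf(x)^2\le k.$$

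Adding the two normalized bounds, we can fix $\theta$ such that

$$\mathfrak S(f)^2\le18M^2k,\qquad\mathbb Ef(x)^2\le2k.\tag{13}$$

**The attack is large.** The event $A=\{1\le x_0\le2,\ \|x'\|\le2\sqrt n\}$ has probability at least $0.1$. For $x\in A$, put $x_0^*=x_0+r/2$. Rounding coordinates up or down gives $q\in\mathbb Z^n$, with either prescribed parity of $\sum_iq_i$, such that

$$\|\theta+q-\lambda x'/x_0^*\|\le\sqrt n.$$

Let $x^*$ have coordinates $x_0^*$ and $x_0^*(\theta+q)/\lambda$, with the unused coordinates unchanged. The second block moves by at most $(2+r/2)\bar r/4\le5r/8$. Hence $\|x^*-x\|<r$.

We also have $\|\theta+q\|\le3\lambda\sqrt n=M/2$. The average of $(v\cdot(\theta+q))^2$ over $\mathcal V$ equals $\|\theta+q\|^2$. Thus at least $3k/4$ vectors satisfy $|v\cdot(\theta+q)|\le M$. For each of them,

$$f^v(x^*)=x_0^*(-1)^{v\cdot q}=x_0^*(-1)^{\sum_iq_i},$$

and for the others $f^v(x^*)=0$. The attacker can therefore reach an output of either sign with magnitude at least

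$$h=\tfrac34k(1+r/2)\ge\tfrac38\,kr/\bar r.$$

By (13), $P(|f(x)|>h/2)\le8k/h^2\le0.05$. On $A\cap\{|f|\le h/2\}$, choosing the sign against the label raises the loss by at least $h/4$, because $\log(1+e^t)$ has slope at least $1/2$ for $t\ge0$. Elsewhere the increase is nonnegative. Hence

$$G(f,r)\ge\frac h{80},\qquad\frac{G(f,r)}{r\,\mathfrak S(f)}\ge\frac{c\sqrt k}n\ge\frac{c\sqrt N}{\log^{3/2}N}.\tag{14}$$

This proves (5). By (2), it also proves the lower bound in (4) for all sufficiently large $N$.

**Bounded $N$.** Let $J=\min\{m-2,\lceil1/\bar r\rceil\}$, so that $\min\{N/3,1\}\le J\bar r\le2$. With $\lambda=8/\bar r$ and $t=\lambda x_1/x_0$, take

$$f(x)=|x_0|\sum_{l=0}^{J-1}(-1)^l\Lambda(t-l).$$

Its width is $J+2\le m$. Its gradient has norm at most $2\lambda+1+2J\le21/\bar r$, and vanishes unless $t\in[-1,J]$. Since $x_1/x_0$ is a standard Cauchy variable, this event has probability at most $J\bar r$. Thus $\mathfrak S(f)\le21\sqrt{J/\bar r}$.

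The event $\{1\le x_0\le2,\ -\frac12<t<J-\frac12\}$ has probability at least $cJ\bar r$. On it, let $l$ be an integer nearest to $t$, and let $x_0^*=x_0+r/2$. Consider the three equally spaced points

$$(x_0^*,\;x_0^*l'/\lambda),\qquad l'\in\{l-1,l,l+1\}.$$

Their second coordinates differ from $x_1$ by at most $rJ/(2\lambda)+3/\lambda\le r/2$, so they lie within distance $r$ of $x$. The second difference of $f$ on these points has magnitude at least $2x_0^*\ge r/\bar r$. Every affine function therefore differs from $f$ by at least $r/(4\bar r)$ at one of them. It follows that $\mathcal E(f,r)\ge cJr$, and

$$\frac{\mathcal E(f,r)}{r\,\mathfrak S(f)}\ge c\sqrt{J\bar r}\ge c\sqrt{\min\{N,1\}}.$$

This completes the proof of (4). $\square$

## D The Proof of Corollary 5.4

Let $J(x)$ be the Jacobian of $x\mapsto\sigma(Wx)$. For almost every $x$, each nonzero neuron is active at exactly one of $x$ and $-x$. Hence

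$$W^TW=J(x)^TJ(x)+J(-x)^TJ(-x).$$

Taking norms and expectations gives $\Pi\le\|a\|\|W\|\le\sqrt2\,\Pi$. Since $f$ is $\|a\|\|W\|$-Lipschitz, $G\le\sqrt2\,r\Pi$. Theorem 4.1 and homogeneity give $G\le5r\sqrt m\,\mathfrak S(f)=5\sqrt m\,\varrho\,r\Pi$.

For the converse, take the network constructed for (5). Here $\bar r=1$, $N=m$ and $M=24n$. Each neuron has the form $c\,\sigma(w\cdot x)$ with $|c|\le4$ and $\|w\|\le2M$. Give it the output weight $\operatorname{sign}(c)/\sqrt m$ and the input weight $\sqrt m|c|w$, and pad $W$ with zero rows. Then

$$\Pi\le\|W\|_F\le8mM\le Cn^2k.$$

By (14), $G\ge ckr\ge c\,r\Pi/\log^2m$. Finally, $G\le\sqrt2\,r\Pi$ and (5) give

$$\varrho=\frac{\mathfrak S(f)}\Pi\le\frac{\sqrt2\,r\,\mathfrak S(f)}{G(f,r)}\le\frac{C\log^{3/2}m}{\sqrt m}.\qquad\square$$
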